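# Lower bounds for knapsack with neighbor constraints just beyond trees and co-graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Goebbels, Gurski and Komander gave pseudo-polynomial algorithms for the one-neighbor and the all-neighbors knapsack problem on directed co-graphs, minimal series-parallel digraphs and directed trees. We determine the price of leaving these classes. For the all-neighbors problem, the running time gains a factor $2^k$ if deleting $k$ given vertices leads into one of the classes, and a factor $3^k$ if the digraph is given by a clique-width expression with $k$ labels. We prove that neither base can be lowered, even if all numbers are unary and we only ask for an approximation within the ratio $2^{k^{1/6}}$. This assumes that satisfiability of circuits with $N$ inputs and depth $N^{2/5}$ cannot be decided in time $O(2^{(1-\varepsilon)N})$ for any $\varepsilon>0$. For the exact one-neighbor problem with unary numbers, we show that 3 is the optimal base for treewidth and for directed clique-width, assuming the Primal Pathwidth SETH.

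**Keywords** Knapsack problem · Neighbor constraints · Directed trees · Directed clique-width · Hardness of approximation

**Mathematics Subject Classification** 05C85 · 90C39 · 68Q17

## 1 Introduction

In a knapsack problem with neighbor constraints (Borradaile et al. 2012), the $n$ items are the vertices of a digraph $G=(A,E)$. Item $v$ has a size $s_v$ and a profit $p_v$, and there is a capacity $c$. All these numbers are non-negative integers, and $P$ denotes the total profit. A set of vertices is *closed* if it contains all successors of its members.

**Name** Knapsack with all-neighbors constraint (KPaN)
**Task** Find a closed set of size at most $c$ and maximum profit.

**Name** Knapsack with one-neighbor constraint (KP1N)
**Task** Find a set of size at most $c$ and maximum profit that contains a successor of each of its members that is not a sink of $G$.

Here the size of a set is the sum of its item sizes. An instance is *uniform* if all sizes and profits are 1. On acyclic digraphs, KPaN is the partially ordered knapsack problem.

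Goebbels et al. (2022) solve both problems in time polynomial in $n$ and $P$ on directed co-graphs, minimal series-parallel digraphs (msp-digraphs) and directed trees. We ask how the running time must grow outside these classes, and whether approximation helps. We use three parameters $k$:

- the number of vertices that must be deleted to reach one of the classes;
- the treewidth of the underlying graph, which is 1 for directed trees;
- the directed clique-width, which is at most 2 for directed co-graphs (Gurski et al. 2016).

The deletion set, decomposition or expression is always part of the input. The notation $O^*$ hides factors polynomial in $n$, $P$, $c$ and the input length. Our lower bounds therefore hold for unary numbers.

Bounds of this kind used to be based on the Strong Exponential Time Hypothesis (SETH). Refutations of SETH and ETH have recently been reported, see MIT Hardness Group (2026) and *The Primal Pathwidth ETH* (2026). We use two weaker assumptions.

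**Hypothesis 1** There is no $\varepsilon>0$ such that satisfiability of Boolean circuits with fan-in two, $N$ inputs and depth at most $N^{2/5}$ can be decided in time $O(2^{(1-\varepsilon)N})$.

**Hypothesis 2** (Primal Pathwidth SETH, Lampis 2025) There is no $\varepsilon>0$ such that satisfiability of a 3-CNF formula $\varphi$, given with a path decomposition of width $k$ of its primal graph, can be decided in time $(2-\varepsilon)^k|\varphi|^{O(1)}$.

Hypothesis 1 is a weakening of the NC-SETH of Abboud et al. (2016). An algorithm refuting it would beat exhaustive search exponentially for all formulas of polynomial size, and we know of no such algorithm. Hypothesis 1 implies Hypothesis 2 (Lampis 2025). Table 1 lists our results.

**Table 1** Optimal bases. The lower bounds hold for every $\delta>0$

| Problem | Parameter $k$ | Exact algorithm | Excluded | Hypothesis |
|---|---|---|---|---|
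| KPaN | Deletion distance | $O^*(2^k)$, Proposition 1 | Ratio $2^{k^{1/6}}$ in $O^*((2-\delta)^k)$, Theorem 1 | 1 |
| KPaN | Treewidth | $O^*(2^k)$, Dey et al. (2025) | Ratio $2^{k^{1/6}}$ in $O^*((2-\delta)^k)$, Theorem 1 | 1 |
| KPaN | Directed clique-width | $O^*(3^k)$, Proposition 3 | Ratio $2^{k^{1/6}}$ in $O^*((3-\delta)^k)$, Theorem 2 | 1 |
| KP1N | Treewidth or directed clique-width | $O^*(3^k)$, Proposition 4 | Exact solution in $O^*((3-\delta)^k)$, Theorem 3 | 2 |

The main results are Theorems 1 and 2. In particular, under Hypothesis 1 no constant-factor approximation for KPaN has a better base than exact dynamic programming. Some bound on the ratio is needed: for deletion distance, every ratio $2^{\gamma k}$ with $\gamma>0$ does allow a smaller base (Proposition 1). The upper bounds are routine and serve to show tightness.

The closest earlier work is that of Dey et al. (2025). They prove W[1]- and W[2]-hardness for other parameters and give algorithms for treewidth. Their Theorem 23 states an $O^*(2^k)$ bound also for KP1N. By our Theorem 3, such an algorithm would refute Hypothesis 2. Hajiaghayi et al. (2006) exclude the ratio $2^{(\log n)^\delta}$, for some $\delta>0$, for partially ordered knapsack in polynomial time, assuming that 3-SAT has no $2^{n^{3/4+\varepsilon}}$-time algorithm. That result does not determine a base. We know of no earlier tight base for either problem, even for exact algorithms.

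The difficulty with KPaN is that unions of closed sets are closed, so no local gadget can force a choice between alternatives. Once the $k$ special vertices are fixed, the rest of the digraph adds up the profits of all available alternatives. It can, however, subtract a small amount from a subtotal, by charging for an item that all contributors require. We show that this suffices to simulate an interactive proof in which only the true message retains a positive value. We also construct a polynomial with non-negative coefficients that penalizes solutions which spend their capacity unevenly.

Several ingredients are borrowed. The interactive proof is the sum-check method of Lund et al. (1992), applied layer by layer as in Goldwasser et al. (2015). Its uniqueness property is called unambiguity by Reingold et al. (2016). Testing random combinations of columns follows Ames et al. (2017), and verifying against an encoding of rate close to one follows Ron-Zewi and Rothblum (2020). Abboud et al. (2017) and Chen et al. (2019) used proof systems for fine-grained hardness of approximation. The block encoding and the proof of Theorem 3 follow the pattern of Cygan et al. (2016) and Lokshtanov et al. (2018).

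## 2 Elementary results

Let $q\in\{2,3\}$ and $w\ge2$. A *state* is a vector $\xi\in\{0,\dots,q-1\}^w$, and its *weight* $|\xi|$ is the sum of its entries. Let $\Sigma$ be the set of states of weight $h=\lfloor(q-1)w/2\rfloor$. Put $b=\lfloor\log_2|\Sigma|\rfloor$ and fix a surjection $\mathrm{dec}:\Sigma\to\{0,1\}^b$.

**Lemma 1** *For every $0<\delta<1$ there are $w$ and $\varepsilon>0$ with $(q-\delta)^w\le2^{(1-\varepsilon)b}$.*

*Proof* The numbers of states of the different weights form a symmetric unimodal sequence. Hence $|\Sigma|\ge q^w/(2w+1)$ and $2^b>q^w/(4w+2)$. This exceeds $(q-\delta)^w$ for large $w$. □

From now on, $w$ is a constant chosen in this way. A *block* consists of $w$ disjoint directed paths with $q-1$ vertices each. Let $U$ be the vertex set of $B$ disjoint blocks. A closed set $X\subseteq U$ gives block $i$ a state $\xi_i$, which counts the chosen vertices on each path.

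We call $X$ *admissible* if it is closed and $|X|\le Bh$. Define $y(X)\in\{0,1\}^{Bb}$ blockwise: its $i$-th part is $\mathrm{dec}(\xi_i)$ if $\xi_i\in\Sigma$, and zero otherwise. We say that $X$ *encodes* $y(X)$ if $\xi_i\in\Sigma$ for all $i$.

A *pair average* is a function $g$ on $\{0,1\}^{Bb}$ that is the average of a list of functions with rational values in $[0,2]$, each depending on a pair of bit positions. The two positions may coincide. We require that the first position of a random list member is uniformly distributed, and likewise the second. Square brackets denote truth values.

**Lemma 2** *Let $K\ge4w$ and $R\geq1$ be integers with $16|\Sigma|^2R(K+h)^2\le B$. For every pair average $g$ there is a function $\Pi_g(X)=\sum_S\gamma_S[S\subseteq X]$, with rational $\gamma_S\ge0$ and sets $S\subseteq U$ of cardinality $O(R+B/K)$, such that:*

1. *if $X$ encodes $y$ and $g(y)=1$, then $\Pi_g(X)\ge1/4$;*
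2. *if $X$ is admissible, then $\Pi_g(X)\le\exp\big(R\,(g(y(X))-1)\big)$.*

*Proof* Let $X$ be admissible. Call block $i$ *heavy* if $|\xi_i|>h$, and let $\mu$ be the number of heavy blocks. For a list member $f$ whose two bits lie in the set $I$ of blocks, put
$$\tilde f(X)=\sum_{\sigma\in\Sigma^I}f(\mathrm{dec}\,\sigma)\,[\sigma_i\le\xi_i\text{ for all }i\in I],$$
where states are compared entrywise. Each bracket has the form $[S\subseteq X]$ with $|S|\le2h$.

If $I$ contains no heavy block, then at most one bracket is non-zero and $\tilde f(X)\le f(y(X))$. Equality holds if $X$ encodes $y(X)$. In any case $\tilde f(X)\le2|\Sigma|^2$. At most a fraction $2\mu/B$ of the list members meet a heavy block. So the average $\tilde g$ of the functions $\tilde f$ satisfies
$$\tilde g(X)^R\le\exp\big(R\,(g(y(X))-1)+4|\Sigma|^2R\mu/B\big).\tag{1}$$

To cancel the last term, let $r=\lceil2Bh/K\rceil$, $Z=\lceil(1+h/K)^B\rceil$ and
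$$\Psi(X)=\frac1Z\sum_{j=0}^rK^{-j}e_j(|\xi_1|,\dots,|\xi_B|),$$
where $e_j$ is the $j$-th elementary symmetric polynomial. The value of $e_j$ counts the $j$-element subsets of $X$ with at most one vertex per block, so $\Psi$ has the required form.

Put $u_i=(|\xi_i|-h)/(K+h)$. Then $|u_i|\le1/2$ and $\sum_iu_i\le0$. Since $\ln(1+u)\le u-u^2/4$ for $|u|\le1/2$, we obtain
$$\Psi(X)\le\frac1Z\prod_i\Big(1+\frac{|\xi_i|}K\Big)\le\prod_i(1+u_i)\le\exp\Big(-\frac{\mu}{4(K+h)^2}\Big).\tag{2}$$
Define $\Pi_g=\Psi\cdot\tilde g^R$. The second claim follows from (1), (2) and the assumption on $R$.

If $X$ encodes $y$, then $Z\Psi(X)$ equals $(1+h/K)^B$ times the probability that a binomial variable with parameters $B$ and $h/(K+h)$ is at most $r$. By Markov's inequality this probability is at least $1/2$. Hence $\Psi(X)\ge1/4$, and the first claim follows from $\tilde g(X)=g(y)$. □

The next definition describes the part of our instances outside $U$.

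**Definition 1** (*Gated trees*) A *gated tree* is a rooted tree with three kinds of nodes:

- a *terminal* is a leaf labeled by a set $S\subseteq U$;
- a *sum* has any number of children, each with a non-negative rational coefficient;
- a *gate* has one child, with coefficient 1.

The *mass* of a node is the product of the coefficients on its path to the root. A *selection for $X$* is a set of nodes that contains the parent of each non-root member and contains only terminals with $S\subseteq X$. Its *gain* is the total mass of its terminals, and its *cost* is the total mass of its gates.

Fix $\theta>0$, and let $\mathrm{val}(T,X)$ be the maximum of gain $-\ \theta\cdot$cost over all selections for $X$ in $T$. A terminal has value $[S\subseteq X]$. Different subtrees can be optimized independently, and the empty selection is allowed. Therefore
$$\mathrm{val}\Big(\sum_i\gamma_iT_i,X\Big)=\sum_i\gamma_i\,\mathrm{val}(T_i,X),\qquad \mathrm{val}(\mathrm{gate}(T),X)=\max\{0,\mathrm{val}(T,X)-\theta\}.\tag{3}$$
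We regard $\Pi_g$ as a sum of terminals. A subtree that is used several times is always copied.

We say that $T$ *accepts* $X$ if some selection for $X$ has gain at least $1/4$ and cost at most the height of $T$. The following rules are immediate. If $T$ accepts $X$, then so does $\mathrm{gate}(T)$. A sum with coefficients 1 accepts $X$ if one summand does. An average accepts $X$ if all its terms do.

## 3 Knapsack problems on digraphs close to a tree

### 3.1 Upper bounds

**Proposition 1** *Let a set $U$ of $k$ vertices be given such that $G-U$ is a directed co-graph, an msp-digraph or a directed tree. Then KPaN can be solved in time $O^*(2^k)$. For $0<\gamma<1$, it can be approximated within $2^{\gamma k}$ in time $O^*(2^{(1-\gamma)k})$.*

*Proof* Try every $X\subseteq U$ as the intersection of the solution with $U$. Let $Y$ be the set of vertices reachable from $X$, and discard $X$ if $Y\cap U\ne X$ or if $Y$ exceeds the capacity. Otherwise, reduce the capacity by the size of $Y$ and set the sizes and profits in $Y$ to zero. Give size $c+1$ to every vertex outside $U$ with a successor in $U\setminus X$. Solve this instance on $G-U$ by Theorem 1, 3 or 5 of Goebbels et al. (2022), and add $Y$. This yields a best solution that meets $U$ in $X$.

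For the approximation, fix $U_0\subseteq U$ with $\lfloor\gamma k\rfloor$ vertices. The *trace* of an item is the set of vertices of $U_0$ reachable from it. Group the items of an optimal solution by their traces. One group carries at least a fraction $2^{-\gamma k}$ of the profit. The vertices reachable from this group form a feasible solution that meets $U_0$ in the common trace. So it suffices to try those $X$ for which $X\cap U_0$ is one of the at most $n$ traces. □

### 3.2 Evaluating circuits by gated trees

Let $C$ be a circuit with $N$ inputs and depth at most $N^{2/5}$, where $N$ is sufficiently large. Let $\ell$ be the smallest power of two that is at least $N^{0.19}$, and let $L$ be the smallest multiple of $b$ with $L\ell\ge N$. After adding $o(N)$ unused inputs, we view an assignment as a matrix $x\in\{0,1\}^{L\times\ell}$. We use $B=L\ell/b$ blocks and set
$$m=\lceil N^{0.18}\rceil,\quad d=\lceil N^{0.61}\rceil,\quad K=\lceil N^{0.02}\rceil,\quad R=\lceil N^{0.95}\rceil,\quad\theta=2^{1-m}.$$
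The assumptions of Lemma 2 hold. Let $\mathbb F$ be the field with $2^m$ elements, and let $\pi$ be a prime with $N<\pi\le2N$.

The *syndrome* of $v\in\mathbb Z^L$ is
$$\mathrm{syn}(v)=\Big(\sum_{i=1}^Lv_i\,i^t\bmod\pi\Big)_{0\le t<3d\ell}.$$
Since Vandermonde matrices are regular, we have:

(∗) Two integer vectors with the same syndrome are equal if they differ in at most $3d\ell$ positions and by less than $\pi$ in each position.

Throughout this subsection we fix syndromes $\rho_1,\dots,\rho_\ell$. An assignment is *consistent* if its $j$-th column has syndrome $\rho_j$ for every $j$. For $a\in\{0,1\}^\ell$, let
$$V(a)=\Big\{v\in\{0,\dots,\ell\}^L:\ \mathrm{syn}(v)=\sum_ja_j\rho_j\Big\}.$$
If $x$ is consistent, then the integer product $xa$ belongs to $V(a)$.

Let $X$ be admissible and $y=y(X)$. We call $a$ *readable* if some $v\in V(a)$ differs from $ya$ in at most $d$ positions. By (∗) this vector is unique, and we denote it by $v_X(a)$.

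**Lemma 3** *If more than half of all $a\in\{0,1\}^\ell$ are readable, then there is an integer matrix $\hat x$ with $v_X(a)=\hat xa$ for every readable $a$.*

*Proof* For every $j$ there are readable vectors $a',a''$ that differ only in position $j$, with $a''_j=1$. Take $v_X(a'')-v_X(a')$ as the $j$-th column of $\hat x$. It has syndrome $\rho_j$ and entries in $[-\ell,\ell]$, and it differs from the $j$-th column of $y$ in at most $2d$ positions.

Now let $a$ be readable. The vectors $\hat xa$ and $v_X(a)$ have the same syndrome. They differ in at most $2d\ell+d$ positions, each time by at most $\ell^2+\ell<\pi$. By (∗) they are equal. □

In the situation of Lemma 3, fix such a matrix and put $x(X)=\hat x\bmod2$. Otherwise put $x(X)=0$.

**Definition 2** (*Evaluators*) An *evaluator* for a function $f$ from the assignments to a finite set $W$ is a family $(T_z)_{z\in W}$ of gated trees with two properties:

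- (S) $\mathrm{val}(T_z,X)\le[f(x(X))=z]$ for all admissible $X$ and all $z\in W$;
- (C) if $X$ encodes a consistent assignment $x$, then $T_{f(x)}$ accepts $X$.

Its *size* is the total number of nodes, and its *height* is the maximum height of its trees.

**Lemma 4** *For every $\omega\in\mathbb F^\ell$, the function $x\mapsto x\omega\in\mathbb F^L$ has an evaluator of height $O(1)$ and size $2^{O(N^{0.99}\log N)}$.*

*Proof* For $\mathbf a=(a^1,\dots,a^{2m})$ and $\mathbf v=(v^1,\dots,v^{2m})$ with $v^t\in V(a^t)$, consider
$$g(y)=1-\frac1{2mL\ell^2}\sum_{t=1}^{2m}\|ya^t-v^t\|_2^2 .$$
This is a pair average, because it is the average over $t,i,j,j'$ of
$$1-(a^t_jy_{ij}-v^t_i/\ell)(a^t_{j'}y_{ij'}-v^t_i/\ell)\in[0,2].$$
Let $T(\mathbf a,\mathbf v)=\mathrm{gate}(\Pi_g)$, and let $X$ be admissible. Since $g\le1$, Lemma 2 shows that $T(\mathbf a,\mathbf v)$ has value at most 1. If some $v^t$ differs from $y(X)a^t$ in more than $d$ positions, then
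$$\Pi_g(X)\le\exp\Big(-\frac{Rd}{2mL\ell^2}\Big)=\exp(-\Theta(N^{0.19}))\le\theta ,$$
and the value is 0. So the value is positive only if every $a^t$ is readable and $v^t=v_X(a^t)$.

Fix a basis $\beta_1,\dots,\beta_m$ of $\mathbb F$ over $\mathbb F_2$. Choose $a^1,\dots,a^m\in\{0,1\}^\ell$ such that $\omega=\sum_t\beta_ta^t$. For $v^t\in V(a^t)$, $1\le t\le m$, define
$$Q(v^1,\dots,v^m)=\mathrm{gate}\Big(2^{-m\ell}\sum_{a^{m+1},\dots,a^{2m}}\ \sum_{v^{m+1},\dots,v^{2m}}T(\mathbf a,\mathbf v)\Big).$$
The outer sum runs over all of $(\{0,1\}^\ell)^m$, and the inner sum over $v^t\in V(a^t)$. Let $T_z$ be the sum of the trees $Q(v^1,\dots,v^m)$ with $\sum_{t\le m}\beta_t(v^t\bmod2)=z$.

We check (S). Each inner sum has at most one positive term, and it has none unless $a^{m+1},\dots,a^{2m}$ are all readable. If at most half of all vectors are readable, the argument of the gate therefore has value at most $2^{-m}\le\theta$, and every $Q$ has value 0. Otherwise $Q$ has value at most 1, and by Lemma 3 its value is positive only if $v^t=\hat xa^t$ for all $t\le m$. This single tuple contributes to $z=x(X)\omega$.

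For (C), let $X$ encode a consistent $x$. For every $\mathbf a$, the choice $v^t=xa^t$ gives $g(x)=1$, so $T(\mathbf a,\mathbf v)$ accepts $X$ by Lemma 2. The acceptance rules show that $T_{x\omega}$ accepts $X$.

There are $2^{O(m\ell+mL\log\ell)}$ pairs $(\mathbf a,\mathbf v)$, and each $\Pi_g$ has $2^{O(N^{0.98}\log N)}$ terminals. Since $mL=O(N^{0.99})$, the size bound follows. □

**Lemma 5** *Evaluators can be combined as follows.*

1. *If $f$ has an evaluator, then so does $\psi\circ f$ for every map $\psi$ into $\mathbb F$.*
2. *Let $f(x)$ be a univariate polynomial of degree at most two over $\mathbb F$ for every $x$. If $x\mapsto f(x)(t)$ has an evaluator for every $t\in\mathbb F$, then so does $f$.*
3. *Let $u_i,v_i$, $1\le i\le2^s$, be functions with values in $\mathbb F^r$. If $\langle\sum_i\omega_iu_i,\sum_i\omega_iv_i\rangle$ has an evaluator for every $\omega\in\mathbb F^{2^s}$, then so does $\sum_i\langle u_i,v_i\rangle$.*

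*Rules 1 and 2 increase the maximum height by $O(1)$ and the maximum size by a factor $2^{O(m)}$. Rule 3 consists of $O(s)$ nested applications of them.*

*Proof* For Rule 1, take $T'_{z'}=\sum_{\psi(z)=z'}T_z$. By (S), at most one summand has a positive value.

For Rule 2, let $(T^t_z)_z$ be the evaluator for the point $t$. For each of the $2^{3m}$ polynomials $\phi$ of degree at most two, put
$$T_\phi=\mathrm{gate}\Big(2^{-m}\sum_{t\in\mathbb F}T^t_{\phi(t)}\Big).$$
The value is at most 1. If $\phi\ne f(x(X))$, then these two polynomials agree in at most two points. The average then has value at most $2^{1-m}=\theta$, and $T_\phi$ has value 0 by (3). In both rules, (C) follows from the acceptance rules.

We prove Rule 3 by induction on $s$. For $s=0$, take $\omega=1$. For $s>0$ and $i\le2^{s-1}$, put $u_i^t=(1-t)u_i+tu_{i+2^{s-1}}$, and define $v_i^t$ in the same way. For each $t\in\mathbb F$ these functions again satisfy the assumption, so $\phi(t)=\sum_i\langle u_i^t,v_i^t\rangle$ has an evaluator. As a polynomial in $t$, $\phi$ has degree at most two, and the desired sum is $\phi(0)+\phi(1)$. Apply Rule 2 and then Rule 1. □

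**Lemma 6** *The output of $C$ has an evaluator of height $O(N^{4/5})$ and size $2^{O(N^{0.99}\log N)}$.*

*Proof* Unfold $C$ into a complete binary tree of NAND operations with literals at the leaves and depth $D=O(N^{2/5})$. We show from the leaves to the root that every $\mathbb F$-linear combination of the values on one level has an evaluator.

On the lowest level, such a combination is a constant plus $\sum_{j=1}^\ell\langle\alpha_j,x_j\rangle$, where $x_j$ is the $j$-th column of $x$ and $\alpha_j\in\mathbb F^L$. For each $\omega$, the product $\langle\sum_j\omega_j\alpha_j,x\omega\rangle$ is a function of $x\omega$. Lemma 4 and Rules 1 and 3 give the evaluator.

On a higher level, the combination is $\sum_i\alpha_i(1-u_iv_i)$, where $u_i,v_i$ are values on the level below. Apply Rule 3 to the functions $\alpha_iu_i$ and $v_i$. It remains to evaluate products $\lambda_1\lambda_2$ of two linear combinations on the level below. By induction, $\lambda_1+t\lambda_2$ has an evaluator for each $t$. Rule 2 gives one for the pair $(\lambda_1,\lambda_2)$, and Rule 1 gives one for the product.

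Altogether, $O(D^2)=O(N^{4/5})$ applications of Rules 1 and 2 are nested. They multiply the size in Lemma 4 by $2^{O(mN^{4/5})}=2^{O(N^{0.98})}$. □

### 3.3 All-neighbors problems on digraphs close to a tree

An *in-rooted tree* is a rooted tree with all arcs directed towards the root.

**Proposition 2** *Let $q\in\{2,3\}$ and $0<\delta<1$. There is $\varepsilon>0$ such that every circuit $C$ with sufficiently many inputs $N$ and depth at most $N^{2/5}$ can be transformed, in time $2^{o(N)}$, into a number $\tau\geq1$ and a list of KPaN instances with unary numbers, with the following properties.*

1. *Each digraph consists of $k_0=O(N)$ disjoint directed paths with $q-1$ vertices each, an in-rooted tree of height $O(N^{4/5})$, and arcs from leaves of the tree to the paths. Moreover, $(q-\delta)^{k_0}\le2^{(1-\varepsilon)N+o(N)}$.*
2. *If $C$ is satisfiable, then some instance has optimum at least $\tau$.*
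3. *Otherwise, every instance has optimum at most $\tau\,2^{-N^{0.17}}$.*

*Proof* Choose $w$ and $\varepsilon$ by Lemma 1, and let $k_0=Bw$. We create one instance for each choice of $\rho_1,\dots,\rho_\ell$. There are $\pi^{3d\ell^2}=2^{O(N^{0.99}\log N)}$ choices. Let $T$ be the tree for the output value 1 in Lemma 6, and let $\Delta\le N$ be its height.

The items are the vertices of $U$ and the nodes of $T$. Besides the arcs of the blocks, there is an arc from each non-root node to its parent, and from each terminal to every vertex of its label $S$. A closed set thus consists of a closed set $X\subseteq U$ and a selection for $X$.

A terminal has its mass as profit, and a gate has its mass as size. Each vertex of $U$ has size $\Delta+1$. All other sizes and profits are zero, and the capacity is
$$c=(\Delta+1)Bh+\Delta=O(N^2).$$

Suppose that $x$ satisfies $C$. Take the instance for which $x$ is consistent, and a set $X$ that encodes $x$. By (C), some selection for $X$ has gain at least $1/4$ and cost at most $\Delta$. Together with $X$, it is feasible.

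Suppose that $C$ is unsatisfiable, and consider any feasible solution of any instance. Its part $X$ in $U$ has at most $Bh$ vertices and is therefore admissible. By (S) we have $\mathrm{val}(T,X)=0$. So the profit is at most $\theta$ times the cost of the selection, and hence at most $\theta c\le\frac14\,2^{-N^{0.17}}$.

It remains to make the numbers integral. The coefficients of all $\Pi_g$ used in Lemma 4 have the common denominator $K^rZ(2mL\ell^4)^R$, with $r$ and $Z$ as in Lemma 2. They are at most $2^{O(N^{0.98})}$. Every other coefficient is $1$, $2^{-m}$ or $2^{-m\ell}$, and the last one occurs at most once on each path to the root. So all masses in all instances have a common denominator $M$ with $4\le M\le2^{O(N^{0.98}\log N)}$. Multiply the sizes, profits and capacity by $M$, and put $\tau=M/4$. All constructions take time $2^{O(N^{0.99}\log N)}$. □

**Theorem 1** *Assume Hypothesis 1 and let $\delta>0$. KPaN cannot be approximated within $2^{k^{1/6}}$ in time $O^*((2-\delta)^k)$, even on acyclic digraphs, where $k$ is any one of the following:*

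1. *the cardinality of a given vertex set whose deletion leaves an in-rooted tree, which is both a directed tree and an msp-digraph;*
2. *the cardinality of a given vertex set whose deletion leaves a directed co-graph;*
3. *the width of a given tree decomposition.*

*Proof* We may assume $\delta<1$. Apply Proposition 2 with $q=2$. Deleting the $k_0$ vertices of $U$ leaves an in-rooted tree. Replacing this tree by its transitive closure gives a directed co-graph and does not change the closed sets. Adding $U$ to all bags of a decomposition of the tree gives width at most $k_0+1$.

In every case $k\le k_0+1=O(N)$, so $2^{k^{1/6}}<2^{N^{0.17}}$ for large $N$. Hence the approximation algorithm finds a profit above $\tau2^{-N^{0.17}}$ on some instance if and only if $C$ is satisfiable. The total time is $2^{(1-\varepsilon)N+o(N)}$, which contradicts Hypothesis 1. □

## 4 Knapsack problems on digraphs of bounded directed clique-width

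### 4.1 Directed clique-width

**Definition 3** (*$k$-expressions*, Courcelle and Olariu 2000) A *$k$-expression* builds a digraph with vertex labels from $\{1,\dots,k\}$ by four operations:

- creating a labeled vertex;
- taking the disjoint union of two digraphs;
- changing label $i$ into label $j$;
- inserting all arcs from vertices labeled $i$ to vertices labeled $j$, where $i\ne j$.

The *directed clique-width* of a digraph is the smallest $k$ for which it has a $k$-expression.

### 4.2 All-neighbors problems on digraphs of bounded directed clique-width

**Proposition 3** *Given a $k$-expression, KPaN can be solved with $O(3^k(P+1)^2)$ arithmetic operations per operation of the expression.*

*Proof* Let $Y$ be a sub-expression and $\lambda\in\{\text{none},\text{all},\text{any}\}^k$. Let $F(Y,\lambda,p)$ be the minimum size of a closed set with profit $p$ in the digraph of $Y$ that contains none, all or any of the vertices labeled $i$, as prescribed by $\lambda_i$. Single vertices are immediate. For a union, minimize $F(Y_1,\lambda,p')+F(Y_2,\lambda,p-p')$ over $p'$. For a change of $i$ into $j$, look up the previous table with $\lambda_i$ replaced by $\lambda_j$.

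Now suppose that arcs are inserted from $i$ to $j$ and that both labels occur. A closed set stays closed if and only if it contains no vertex labeled $i$ or all vertices labeled $j$. So we take the minimum of the entries obtained by setting $\lambda_i$ to none and by setting $\lambda_j$ to all, omitting an option that contradicts $\lambda$.

The optimum is the largest $p$ whose entry for the whole expression and $\lambda=(\text{any},\dots,\text{any})$ is at most $c$. □

**Theorem 2** *Assume Hypothesis 1 and let $\delta>0$. On acyclic digraphs given by a $k$-expression, KPaN cannot be approximated within $2^{k^{1/6}}$ in time $O^*((3-\delta)^k)$.*

*Proof* Apply Proposition 2 with $q=3$, and write the paths as arcs $(u_j,u'_j)$, $1\le j\le k_0$. We build an equivalent instance that needs only one label $j$ per path. In addition, we use one label per level of the tree, an auxiliary label, and a label for finished vertices.

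First create every $u_j$ with label $j$. Then traverse the tree depth-first. On entering a node, create it with the label of its level and insert the arc to its parent, which is the only vertex with the previous level's label. On leaving a node, mark it as finished. While a leaf is being visited, treat its arcs into $U$ as follows.

- For an arc to $u_j$, insert the arcs from the leaf to all vertices currently labeled $j$.
- For an arc to $u'_j$, create a *connector* of size and profit zero with the auxiliary label. Insert the arc from the leaf to the connector, and give the connector label $j$.

Finally, for each $j$, create $u'_j$ with the auxiliary label, insert the arcs from label $j$ to it, and mark it as finished.

The resulting digraph is acyclic. Removing the connectors from one of its closed sets gives a closed set of the original digraph. Conversely, a closed set of the original digraph extends to a closed set of the new one by adding all connectors of path $j$ whenever it contains $u'_j$. So the optimum is unchanged. We have used $k=k_0+O(N^{4/5})$ labels, and the proof ends as for Theorem 1. □

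The bases are also optimal for exact algorithms on uniform instances.

**Corollary 1** *Assume Hypothesis 1 and let $\delta>0$. Uniform KPaN cannot be solved exactly in time $O^*((2-\delta)^k)$ for treewidth $k$, nor in time $O^*((3-\delta)^k)$ for directed clique-width $k$.*

*Proof* In the instances above, attach $((P+1)s_v+p_v)(n+1)$ new leaves to each item $v$ by pairs of opposite arcs. This changes both widths by $O(1)$. The cardinality of a closed set now determines the size and profit of the original items in it. A closed set of cardinality $t$ exists if and only if the uniform optimum for capacity $t$ is $t$. Trying all $t$ solves the original instance. □

### 4.3 One-neighbor problems on digraphs of bounded directed clique-width

**Proposition 4** *KP1N can be solved in time $O^*(3^k)$, given a $k$-expression or a tree decomposition of width $k$.*

*Proof* Consider the colorings of $G$ with colors $0,1,2$ in which no sink of $G$ has color 2 and no arc leads from color 2 to a non-zero color. Give each coloring the weight $(-1)^t\prod_v y^{s_v}z^{p_v}$, where $y,z$ are indeterminates, $t$ is the number of vertices of color 2, and the product runs over the vertices of non-zero color. For a fixed set of such vertices, the signs cancel unless the set satisfies the one-neighbor constraint, in which case they sum to 1. The total weight is therefore the generating polynomial of these sets, and we only need its terms of degree at most $c$ in $y$.

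On a tree decomposition, the total weight is computed by the usual dynamic program over the colorings of each bag. On a $k$-expression, store for each $\lambda\in\{0,1,2\}^k$ the total weight of the colorings in which label $i$ uses only colors up to $\lambda_i$. A union multiplies entries with the same $\lambda$, and a change of labels is a look-up. Inserting arcs from $i$ to $j$ requires that label $i$ uses only colors up to 1 or that label $j$ uses only color 0. By inclusion and exclusion, this combines three entries. All coefficients have $O(n)$ bits. □

**Theorem 3** *Assume Hypothesis 2 and let $\delta>0$. KP1N cannot be solved exactly in time $O^*((3-\delta)^k)$, given a path decomposition of width $k$ or a $k$-expression. This holds even for acyclic digraphs with all sizes and profits in $\{0,1\}$.*

*Proof* Let $\varphi$ be a 3-CNF formula without empty clauses, given with a path decomposition of width $\kappa$. Store the variables of the current bag in $\kappa+1$ slots. By refining the decomposition we obtain steps $1,\dots,J$, where $J$ is polynomial, with two properties. Each clause is assigned to its own step, at which its variables are present. Between consecutive steps, at most one slot is *reset* to hold a new variable. Then $\varphi$ is satisfiable if and only if the slots can be given values at every step that satisfy the clause of that step and change only at resets.

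Use Lemma 1 with $q=3$, and divide the slots into $B=\lceil(\kappa+1)/b\rceil$ groups. For each group $i$, step $j$ and $\sigma\in\Sigma$, create a sink $(i,j,\sigma)$ of size 1 and profit 0, called a *selector*. The capacity is $BJ$. We add *guards* of size 0 and profit 1, and *wires* of size and profit 0.

1. For each $i$ and $j$, a guard has arcs to all selectors $(i,j,\sigma)$.
2. For the clause of step $j$, a guard has arcs to all $(i,j,\sigma)$ for which $\mathrm{dec}(\sigma)$ makes one of its literals true.
3. Suppose that a slot of group $i$ is reset between steps $j$ and $j+1$. For each $\sigma$, a guard has arcs to all $(i,j,\sigma')$ with $\sigma'\ne\sigma$, and to all $(i,j+1,\sigma')$ for which $\mathrm{dec}(\sigma')$ and $\mathrm{dec}(\sigma)$ agree outside this slot.
4. For every other $i$ and $j<J$, and each $t\le w$, a wire has arcs to all $(i,j,\sigma)$ with $\sigma_t=2$ and all $(i,j+1,\sigma)$ with $\sigma_t=0$. One guard has arcs to this wire and to all $(i,j,\sigma)$ with $\sigma_t\ne0$. Another has arcs to the wire and to all $(i,j+1,\sigma)$ with $\sigma_t\ne2$.

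No guard or wire is a sink. We claim that a feasible solution can contain all guards if and only if $\varphi$ is satisfiable.

In such a solution, Type 1 and the capacity force exactly one selector for each $i$ and $j$. Types 2 and 3 enforce the clauses and the resets. In Type 4, let $\sigma$ and $\sigma'$ be the states at steps $j$ and $j+1$. If $\sigma_t=0$, then the wire must be chosen, which forces $\sigma'_t=0$. Likewise $\sigma'_t=2$ forces $\sigma_t=2$. Hence $\sigma'\le\sigma$, and equal weights give $\sigma'=\sigma$. So $\varphi$ is satisfiable.

Conversely, encode a satisfying assignment by states that change only in a group with a reset. In Type 4, choose the wire exactly if $\sigma_t\ne1$. Then all guards can be chosen.

To bound the pathwidth, use one bag for each pair $(j,i)$, in lexicographic order. It contains the selectors $(i,j,\cdot)$, their adjacent guards of Types 1 and 4, and the clause guard of step $j$. It also contains the wires and guards of Type 3 between steps $j$ and $j+1$ in groups $i'\le i$, and those between steps $j-1$ and $j$ in groups $i'\ge i$. The width is $Bw+O(1)$.

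Giving each vertex of the current bag its own label, and all forgotten vertices a common one, turns this decomposition into an expression with $Bw+O(1)$ labels. By Lemma 1, $(3-\delta)^{Bw}=O(2^{(1-\varepsilon)\kappa})$, which contradicts Hypothesis 2. □

## 5 Conclusions and outlook

Under Hypothesis 1, the all-neighbors algorithms of Goebbels et al. (2022) cannot be extended to digraphs with $k$ additional vertices at a lower base than that of trying all subsets of these vertices. This remains true for the approximation ratio $2^{k^{1/6}}$, and so also for any extension of their approximation scheme.

That scheme excludes zero profits, but Theorems 1 and 2 do not depend on them. Replacing each profit $p_v$ by $n2^{\lceil N^{0.17}\rceil}p_v+1$ makes all profits positive and reduces the gap by a factor of at most 2.

Three questions remain open. For deletion distance, the ratio at which a smaller base first becomes possible lies between $2^{k^{1/6}}$ and $2^{\Theta(k)}$, and we do not know where. We also do not know whether Theorems 1 and 2 follow from Hypothesis 2 alone. Finally, Theorem 3 concerns exact solutions only, so an approximation scheme for KP1N with a base below 3 is not ruled out.
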